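# Early Stopping beyond the Stability Threshold: Kernel Gradient Descent with Large Steps and Subquadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates for early stopped gradient descent in reproducing kernel Hilbert spaces are usually proved for step sizes that are small or tend to zero. With larger steps and noisy data the iterates can oscillate forever, and the last iterate, its projection and the averaged iterate can all be inconsistent. We show that, for two classes of convex losses, early stopping works under every fixed bound on the step sizes if the trajectory is used as an ensemble.

The first class has derivatives of growth order $q\in(0,1)$ and a matching curvature condition. For its generalized linear losses and periodic Sobolev kernels of sufficiently high order, the averaged predictions attain the minimax rate $m^{-2\alpha/(2\alpha+d)}$ up to a logarithm. Here the regression function and the positive design density are Hölder of order $\alpha\le1$.

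The second class consists of the Lipschitz losses with uniformly coercive conditional risk. For these, no measurable function added to all iterates can reduce their average risk by more than $o(1)$. This holds for every universal kernel on a compact space and allows momentum. For periodic Sobolev kernels and distributions of smoothness $\alpha\le2$, the rate is $m^{-\alpha/(2\alpha+d)}$ up to a logarithm. All constants depend on the bound on the step sizes.

**Keywords:** iterative regularization, early stopping, large step sizes, reproducing kernel Hilbert spaces, averaged predictions

## 1. Introduction

Early stopping regularizes an iterative method through the number of iterations. For least squares in a reproducing kernel Hilbert space (RKHS) its statistical behavior is well understood (Yao et al., 2007; Raskutti et al., 2014). General convex losses were treated by Lin et al. (2016) and Wei et al. (2019). Hu and Lei (2022) showed that the projected last iterate attains the best rates then known for Tikhonov regularization, and Schölpple et al. (2026) extended such bounds to a wider family of methods.

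These results restrict the step size. Hu and Lei, for example, require it to be below the inverse smoothness constant for smooth losses, and to decay faster than $t^{-1/2}$ otherwise. The large steps studied by Beugnot et al. (2022) are still in the convergent range. In practice, gradient descent is often run at or beyond the stability threshold (Cohen et al., 2021). On separable data the logistic loss tends to zero for every constant step size (Wu et al., 2024). On non-separable data the iterates can enter cycles or behave chaotically (Meng et al., 2024). We ask whether early stopping can still learn at the optimal rate when the optimization method does not converge.

A candidate estimator is known. Babichev and Bach (2018) proposed to average predictions rather than parameters in constant step size stochastic gradient descent. They argued that this is consistent for universal kernels, taking a stationary law of the iterates as given. The underlying identity says that the average gradient is small whenever the iterates grow sublinearly. It also drives herding (Welling, 2009), the convergence of time averages of chaotic multiplicative weights (Chotibut et al., 2020), and gradient equilibrium (Angelopoulos et al., 2025; Romano et al., 2026).

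In an RKHS, however, this identity only makes the averaged residual nearly orthogonal to each fixed function. The residual is a nonlinear function of iterates whose norms may diverge, so it could remain large while oscillating more and more rapidly. The usual comparison with a fixed reference function does not exclude this, because it leaves an error proportional to the step size.

We compare each iterate with a modified copy of itself instead. This gives three results, none of which requires small steps.

1. For losses with derivative growth $q\in(0,1)$ and matching curvature, periodic Sobolev kernels, and Hölder smoothness $\alpha\le1$, the averaged residual tends to zero at the minimax rate of nonparametric regression, up to a logarithm (Theorem 1). For generalized linear losses, a hold-out stopping rule retains this rate (Theorem 4).
2. For Lipschitz convex losses with coercive conditional risk, the same kernels, and smoothness $\alpha\le2$, the trajectory becomes optimal among its own translates at a polynomial rate (Theorem 2).
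3. For the same losses, this optimality holds without a rate for every universal kernel on a compact space, with no smoothness assumption on the distribution (Theorem 3).

Section 2 states the results. Section 3 proves the rates, Section 4 treats general kernels, and Section 5 discusses what remains open.

## 2. Learning Algorithms and Main Results

Let $\mathcal X$ be a compact metric space and $\mathcal Y\subset\mathbb R$ a Borel set. Let $\rho$ be a probability measure on $\mathcal X\times\mathcal Y$ with marginal $\rho_{\mathcal X}$. Let $K$ be a Mercer kernel, normalized so that $K(x,x)\le1$, with RKHS $\mathcal H_K$, and write $K_x=K(x,\cdot)$. Then $\|f\|_\infty\le\|f\|_K$.

Throughout, the loss $\phi:\mathcal Y\times\mathbb R\to[0,\infty)$ is measurable, is convex in its second argument, and satisfies $\phi(y,0)\le c_\phi$. For an i.i.d. sample $\mathbf D=\{(x_i,y_i)\}_{i=1}^m$, put
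$$\Phi_x(a)=\int\phi(y,a)\,d\rho(y|x),\qquad \mathcal E(f)=\int\Phi_x(f(x))\,d\rho_{\mathcal X},\qquad \mathcal E_{\mathbf D}(f)=\frac1m\sum_{i=1}^m\phi(y_i,f(x_i)).$$
Primes on losses and risks denote derivatives in $a$, and $\phi'_-$ is the left derivative.

**Definition 1.** A *run* is a sequence $f_1,\dots,f_T\in\mathcal H_K$ with step sizes $\eta_1,\dots,\eta_T>0$. Its *length* is $S=\sum_{t\le T}\eta_t$, and its subgradients are
$$g_t=\frac1m\sum_{i=1}^m\phi'_-(y_i,f_t(x_i))K_{x_i}.$$
It is a *gradient descent run* if
$$f_1=0,\qquad f_{t+1}=f_t-\eta_tg_t,\tag{2.1}$$
a formula that also defines $f_{T+1}$. We write $\operatorname{Av}a_t=S^{-1}\sum_{t\le T}\eta_ta_t$.

The step sizes may depend on the data in any way. When the $\Phi_x$ are differentiable, the *averaged residual* of a run is
$$r(x)=\operatorname{Av}\Phi_x'(f_t(x)).$$
The main example is a generalized linear loss, for which $\mathcal Y\subset[0,1]$ and $\phi'(y,a)=\sigma(a)-y$ with an increasing link $\sigma$. In that case
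$$r=\bar p-p,\qquad\text{where}\quad \bar p(x)=\operatorname{Av}\sigma(f_t(x)),\quad p(x)=\mathbb E[y|x].\tag{2.2}$$
So $r$ is the error of the averaged predictions $\bar p$. The logistic loss $\log(1+e^a)-ya$ corresponds to $\sigma(a)=1/(1+e^{-a})$.

The usual estimators can fail at large step sizes even in the simplest problem. The following fact is proved in Appendix A.

**Proposition 1.** *Let $\mathcal X$ be a single point, $K=1$, $\mathcal Y=\{0,1\}$ and $p=2/3$. Apply (2.1) to the logistic loss with a sufficiently large constant step size $\eta$. With probability tending to one as $m\to\infty$, the entire sequence $f_2,f_3,f_4,\dots$ stays within distance $2$ of the sequence that repeats $\eta/6,\,-\eta/6,\,\eta/2$.*

The risk minimizer here is $\log2$. Hence the last iterate, its projection onto any $[-B,B]$ with $B\ge1$, and the averaged iterate are inconsistent for every stopping time $T\to\infty$.

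### 2.1 Nearly minimax rates at every step size

Our rates are proved in the following setting.

**Assumption 1.** The space $\mathcal X$ is the torus $\mathbb R^d/\mathbb Z^d$, and $\rho_{\mathcal X}$ has a density $\omega$ bounded above and below by positive constants. For an integer $s>d/2+2$,
$$K(x,x')=\sum_{k\in\mathbb Z^d}\mu_ke^{2\pi ik\cdot(x-x')},\qquad \mu_k=\mu_{-k}\asymp(1+|k|)^{-2s}.$$

Under this assumption we write $\Psi(x,a)=\omega(x)\Phi_x(a)$.

**Assumption 2.** There are $q\in(0,1)$ with $sq>d/2$, $\alpha\in(0,1]$ and $L\ge1$ such that, for all arguments,
$$|\phi'(y,a)-\phi'(y,b)|\le L|a-b|^q,\tag{2.3}$$
$$|\Psi'(x+z,a)-\Psi'(x,a)|\le L|z|^\alpha(1+|a|)^q.\tag{2.4}$$
Moreover, each $\Psi'(x,\cdot)$ is locally absolutely continuous, and for almost every $a$,
$$L^{-1}(1+|a|)^{q-1}\le\Psi''(x,a)\le L.\tag{2.5}$$

The exponent $q$ plays the role of the growth exponent in Hu and Lei (2022). The restriction $q<1$ is natural here, since gradient descent on least squares diverges exponentially at large step sizes.

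**Example 1.** Let $\mathcal Y\subset[0,1]$ and let $\sigma$ be a Lipschitz link with $\sigma'(a)\asymp(1+|a|)^{q-1}$, such as $\sigma(a)=a(1+a^2)^{(q-1)/2}$. The loss
$$\phi(y,a)=\int_{\sigma^{-1}(y)}^a(\sigma(b)-y)\,db$$
has $\Psi'(x,a)=\omega(x)(\sigma(a)-p(x))$. It satisfies (2.3)–(2.5) whenever $\omega$ and $p$ are $\alpha$-Hölder.

**Example 2.** Let $\mathcal Y=[0,1]$. The loss $|a-y|^{1+q}$ satisfies (2.3)–(2.5) if $\rho$ has a bounded density that is $\alpha$-Hölder in $x$, uniformly in $y$.

For a confidence parameter $\delta\in(0,1)$, set
$$\ell=\log\frac{2m}\delta,\qquad h=\Big\lfloor(m/\ell)^{\frac1{2\alpha+d}}\Big\rfloor^{-1}.\tag{2.6}$$
In the rate statements, $C$ depends only on the constants in the assumptions and on the stated bound for the step sizes or the slack. The same is true of the threshold implicit in "$m/\ell$ is large enough".

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix any $\eta>0$. If $m/\ell$ is large enough, then with probability at least $1-\delta$, every gradient descent run with $\eta_t\le\eta$ and $h^{-2s}\le S\le2h^{-2s}$ satisfies*
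$$\|r\|^2_{L^2(\rho_{\mathcal X})}\le C\Big(\frac\ell m\Big)^{\frac{2\alpha}{2\alpha+d}}.$$

**Corollary 1.** *Suppose Assumption 1 holds, $\mathcal Y\subset[0,1]$, and $\omega,p$ are $\alpha$-Hölder with $0<\alpha\le1$. Consider the runs in Theorem 1, with $m/\ell$ large enough.*

*(i) For the losses of Example 1 with $d/(2s)<q<1$, with probability at least $1-\delta$,*
$$\|\bar p-p\|^2_{L^2(\rho_{\mathcal X})}\le C(\ell/m)^{\frac{2\alpha}{2\alpha+d}}.\tag{2.7}$$

*(ii) Fix $B>0$. For the logistic loss, with probability at least $1-\delta$, (2.7) holds for every such run with $\max_{t\le T}\|f_t\|_\infty\le B$. The constants then depend on $B$.*

**Proof.** Part (i) follows from (2.2) and Theorem 1. For (ii), choose $q\in(d/(2s),1)$. Extend the logistic link continuously from $[-B,B]$ so that $\sigma'(a)=(1+|a|)^{q-1}$ outside this interval. A logistic run bounded by $B$ is also a gradient descent run for the modified loss, with the same $\bar p$. Now apply (i). ∎

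**Remark 1.** The minimax rate for $\alpha$-Hölder regression functions is $m^{-2\alpha/(2\alpha+d)}$ (Stone, 1982), so (2.7) is optimal up to the logarithm. Part (i) assumes nothing about the behavior of the iterates. The boundedness in (ii) can be checked on the computed trajectory, but we do not prove that it holds. Corollary 2 gives a slower rate for the logistic loss without it.

### 2.2 General Lipschitz losses

We now drop differentiability and curvature.

**Assumption 3.** Each $\phi(y,\cdot)$ is $1$-Lipschitz. There are $c_0,c_1>0$ such that $\Phi_x(a)\ge c_0|a|-c_1$ for all $x$ and $a$.

With bounded outputs this covers the absolute, pinball, $\epsilon$-insensitive and normalized Huber losses. It covers the hinge and logistic losses when the class probabilities are bounded away from $0$ and $1$.

We also enlarge the class of algorithms.

**Definition 2.** A run has *slack* $\Lambda$ if
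$$\eta_t+\Big\|f_t+\sum_{j<t}\eta_jg_j\Big\|_K\le\Lambda\qquad\text{for all }t\le T.$$
Its *shift gap* is
$$\mathcal G=\sup_v\ \operatorname{Av}\big[\mathcal E(f_t)-\mathcal E(f_t+v)\big],$$
where the supremum is over all measurable $v:\mathcal X\to\mathbb R$. We write $\mathcal G_1$ for the supremum over $\|v\|_\infty\le1$.

Gradient descent with $\eta_t\le\eta$ has slack $\eta$. Under Assumption 3 we have $\|g_t\|_K\le1$, so momentum is covered as well. Indeed, for $0\le\vartheta<1$ the heavy ball method
$$f_{t+1}=f_t-(1-\vartheta)\eta g_t+\vartheta(f_t-f_{t-1}),\qquad f_0=f_1=0,$$
satisfies $f_t=-\eta\sum_{j<t}(1-\vartheta^{t-j})g_j$. It therefore has slack $\eta/(1-\vartheta)$.

If all iterates equal $f$, then $\mathcal G$ is the excess risk of $f$. In general, $\mathcal G$ measures how far the ensemble is from being Bayes optimal among its translates. It also controls the residual. If every $\Phi_x'$ is $L$-Lipschitz with $L\ge1$, the shift $v=-r/L$ is bounded by $1$ and gains at least $r(x)^2/(2L)$ at each $x$. Hence
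$$\|r\|^2_{L^2(\rho_{\mathcal X})}\le2L\,\mathcal G_1\le2L\,\mathcal G.\tag{2.8}$$

**Assumption 4.** There are $\alpha\in(0,2]$ and $H>0$ such that, for all $x,z,a$,
$$\Psi(x+z,a)+\Psi(x-z,a)-2\Psi(x,a)\le H|z|^\alpha(1+|a|).$$

For binary outputs and any Lipschitz loss, this holds when $\omega$ and the class probability belong to the Hölder class of order $\alpha$.

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold, and fix any $\Lambda>0$. Define $h$ by (2.6). If $m/\ell$ is large enough, then with probability at least $1-\delta$, every run with slack $\Lambda$ and $h^{-2s-\alpha}\le S\le2h^{-2s-\alpha}$ satisfies*
$$\mathcal G_1\le C\Big(\frac\ell m\Big)^{\frac\alpha{2\alpha+d}}.$$

**Remark 2.** In the notation of Hu and Lei (2022), this setting has capacity exponent $\zeta=d/s$, variance exponent $\tau=0$ and approximation exponent $\beta=\alpha/(2s+\alpha)$. The last value follows by applying (3.2) and (3.11) below to the Bayes function. The first of the two exponents in their Corollary 1 then equals $\alpha/(2\alpha+d)$. Their bound concerns the excess risk of one projected iterate, and their decaying steps need more than order $S^2$ iterations to reach length $S$. Theorem 2 gives the same exponent for the shift gap, and a constant step needs order $S$ iterations.

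The next theorem needs no smoothness of the distribution and no special kernel. Its density hypothesis holds for every universal kernel.

**Theorem 3.** *Suppose Assumption 3 holds and $\mathcal H_K$ is dense in $L^1(\rho_{\mathcal X})$. For every $\Lambda,\epsilon>0$ there are $S_0,c>0$, depending also on $\rho$, $K$ and $\phi$, with the following property. For all $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every run with slack $\Lambda$ and*
$$S_0\le S\le\frac{c\,m}{\log(2/\delta)}$$
*satisfies $\mathcal G\le\epsilon$. In particular, $\mathcal G\to0$ in probability whenever the slack is bounded, $S\to\infty$ and $S/m\to0$.*

Combining these two theorems with (2.8) gives the following consequences.

**Corollary 2.** *Let $\mathcal Y\subset[0,1]$, and consider either of the following cases.*

*(i) The loss is logistic and $p$ is bounded away from $0$ and $1$. Then $r=\bar p-p$.*

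*(ii) The loss is the pinball loss of level $\theta\in(0,1)$, and the conditional laws of $y$ have uniformly bounded densities. Then $r(x)=\operatorname{Av}\rho(y\le f_t(x)\,|\,x)-\theta$ is the conditional coverage error of an iterate drawn with probabilities $\eta_t/S$.*

*In both cases, if $\mathcal H_K$ is dense in $L^1(\rho_{\mathcal X})$, the slack is bounded, $S\to\infty$ and $S/m\to0$, then $\|r\|_{L^2(\rho_{\mathcal X})}\to0$ in probability. Under the hypotheses of Theorem 2, $\|r\|^2_{L^2(\rho_{\mathcal X})}\le C(\ell/m)^{\alpha/(2\alpha+d)}$ with probability at least $1-\delta$.*

### 2.3 Data-dependent stopping time

The stopping rule in Theorem 1 depends on $\alpha$. To avoid this, apply (2.1) with a constant step size $\eta$. Let $\hat p_T$ be the projection onto $[0,1]$ of the averaged predictions after $T$ steps. Let $T^*$ minimize, over $1\le T\le m^{2s}$, the squared error of $\hat p_T$ on an independent validation sample of size $m$.

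**Theorem 4.** *In the setting of Corollary 1(i), fix any $\eta>0$. If $m/\ell$ is large enough, then with probability at least $1-2\delta$,*
$$\|\hat p_{T^*}-p\|^2_{L^2(\rho_{\mathcal X})}\le C(\ell/m)^{\frac{2\alpha}{2\alpha+d}}.$$

## 3. Technical Estimates and Learning Rates

In this section Assumption 1 holds, $\|\cdot\|_b$ is the $L^b$ norm for Lebesgue measure, and $h$ is small enough. The constant $C$ may change from line to line.

Let $Z\sim N(0,h^2I_d)$ and define
$$Mf(x)=\mathbb Ef(x+Z),\qquad Q=I-M.$$
The operator $M$ is an average, so it is compatible with convexity of the loss. It is also self-adjoint on $\mathcal H_K$, with $0\le Q\le I$. We can therefore follow the energy $\|Q^{1/2}f_t\|_K^2$ in place of $\|f_t\|_K^2$. For this energy, the error caused by a large step carries an extra factor $h^2$.

This argument is related to the difference quotient method of Nirenberg (1955). Regret bounds of gradient descent against modifications of its own iterates are also known in online learning (Cai et al., 2025).

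### 3.1 Smoothing estimates and the sample error

The three lemmas of this subsection are proved in Appendix A.

**Lemma 1.** *For $x\in\mathcal X$, $f\in\mathcal H_K$ and $v\in L^2$,*
$$\|Q^{1/2}K_x\|_K\le Ch,\qquad\|QK_x\|_K\le Ch^2,\tag{3.1}$$
$$\|Mv\|_K\le Ch^{-s}\|v\|_2,\tag{3.2}$$
$$|\langle f,Mv\rangle_K|\le C\big(\|f\|_K+h^{-s}\|Q^{1/2}f\|_K\big)\|v\|_2.\tag{3.3}$$

Partition the torus into $h^{-d}$ cubes $U=x_U+h[0,1)^d$. Put
$$\|f\|_U=\|f(x_U+h\,\cdot)\|_{H^s([0,1]^d)},$$
and let $f^\sharp$ be the step function equal to $1+\|f\|_U$ on $U$. By Sobolev embedding, $1+|f|\le Cf^\sharp$.

**Lemma 2.** *For $1\le b\le2$ and $f\in\mathcal H_K$,*
$$\|f^\sharp\|_b\le C\big(1+\|f\|_b+h^s\|Q^{1/2}f\|_K\big).$$

Write $P$ and $P_m$ for expectation under $\rho$ and under the empirical measure. Let $\nabla^sw$ collect the derivatives of $w$ of order $s$, so that $\|\nabla^sw\|_2\le C\|w\|_K$.

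**Lemma 3.** *Let $\nu\in(0,1]$ with $s\nu>d/2$. Let $\psi$ be measurable, with $|\psi(y,0)|\le C$ and $|\psi(y,a)-\psi(y,b)|\le C|a-b|^\nu$. With probability at least $1-\delta$, for all $f,w\in\mathcal H_K$ with $\|f\|_K\le h^{-s-2}$,*
$$\big|(P_m-P)[\psi(y,f(x))w(x)]\big|\le Ch^\alpha\Big(\int(f^\sharp)^\nu|w|+h^s\|(f^\sharp)^\nu\|_2\|\nabla^sw\|_2\Big).$$

### 3.2 Proof of Theorem 1

**Step 1: bounds on the iterates.** By (2.3) and $\phi\ge0$, for every $z>0$,
$$0\le\phi(y,a)-z|\phi'(y,a)|+Lz^{1+q}.$$
Optimizing in $z$ gives $|\phi'|\le C\phi^{q/(1+q)}$. In particular, $|\phi'(y,0)|\le C$.

Put $\gamma_t=P_m|\phi'(y,f_t(x))|$. Then $\|g_t\|_K\le\gamma_t\le C\mathcal E_{\mathbf D}(f_t)^{q/(1+q)}$. Since $2q/(1+q)<1$, Young's inequality gives $\eta\gamma_t^2\le\mathcal E_{\mathbf D}(f_t)+C$. Convexity gives $\langle g_t,f_t\rangle_K\ge\mathcal E_{\mathbf D}(f_t)-c_\phi$. Hence
$$\|f_{t+1}\|_K^2=\|f_t\|_K^2-2\eta_t\langle g_t,f_t\rangle_K+\eta_t^2\|g_t\|_K^2\le\|f_t\|_K^2-\eta_t\mathcal E_{\mathbf D}(f_t)+C\eta_t.$$
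Summing the inequality gives $\|f_t\|_K^2\le CS$ and $\operatorname{Av}\mathcal E_{\mathbf D}(f_t)\le C$. Summing the identity gives $\operatorname{Av}\langle g_t,f_t\rangle_K\le\frac\eta2\operatorname{Av}\gamma_t^2$. Therefore
$$\max_{t\le T+1}\|f_t\|_K\le Ch^{-s},\qquad\operatorname{Av}\gamma_t^2\le C,\qquad\operatorname{Av}\langle g_t,f_t\rangle_K\le C.\tag{3.4}$$

From now on we work on the event of Lemma 3 with $\psi=\phi'$ and $\nu=q$. Define
$$\zeta_t(x)=\Psi'(x,f_t(x)),\qquad V_t=\int(f_t^\sharp)^{1+q}\ge1.$$
Since $2q\le1+q$, we have $\|(f_t^\sharp)^q\|_2\le\sqrt{V_t}$. Thus, for all $w\in\mathcal H_K$,
$$\Big|\langle g_t,w\rangle_K-\int\zeta_tw\Big|\le Ch^\alpha\Big(\int(f_t^\sharp)^q|w|+\sqrt{V_t}\,h^s\|w\|_K\Big).\tag{3.5}$$

By (2.5) and $|\Psi'(x,0)|\le C$, we have $|a|^{1+q}\le C+C'a\Psi'(x,a)$ for a constant $C'>0$. Apply Lemma 2, then (3.4), then (3.5) with $w=f_t$. For a constant $C''>0$ this gives
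$$V_t\le C+C''\int\zeta_tf_t\le C+C''\langle g_t,f_t\rangle_K+Ch^\alpha V_t.$$
For small $h$ the last term is at most $V_t/2$. Averaging and using (3.4),
$$\operatorname{Av}V_t\le C.\tag{3.6}$$

**Step 2: a lower bound for $\langle g_t,Qf_t\rangle_K$.** Write $\Delta F=F(x+Z)-F(x)$, and let $\iint$ denote $\mathbb E_Z\int dx$. By symmetry of $Z$,
$$\int F_1\,QF_2=\frac12\iint\Delta F_1\,\Delta F_2.$$
Fix $t$ and put $W=1+|f_t(x)|+|f_t(x+Z)|$. For every value of $Z$, $\int W^{1+q}dx\le CV_t$. Decompose $\Delta\zeta_t=D_1+D_2$, where
$$D_1=\Psi'(x,f_t(x+Z))-\Psi'(x,f_t(x)).$$
By (2.4) and (2.5),
$$|D_2|\le L|Z|^\alpha W^q,\qquad L\,D_1\Delta f_t\ge\max\big\{W^{q-1}(\Delta f_t)^2,\ D_1^2\big\}.$$
Set $B_t=\iint D_1\Delta f_t\ge0$. It follows that
$$\iint(\Delta\zeta_t)^2\le C(B_t+h^{2\alpha}V_t).\tag{3.7}$$
The Cauchy–Schwarz inequality gives
$$\iint|D_2\,\Delta f_t|\le C\Big(\iint|Z|^{2\alpha}W^{1+q}\Big)^{1/2}\sqrt{B_t}\le Ch^\alpha\sqrt{V_tB_t}.$$
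Since $|Qf_t|\le\mathbb E_Z|\Delta f_t|$, it also gives
$$\int(f_t^\sharp)^q|Qf_t|\le C\Big(\iint(f_t^\sharp)^{2q}W^{1-q}\Big)^{1/2}\sqrt{B_t}\le C\sqrt{V_tB_t}.$$
The last step uses $(f_t^\sharp)^{2q}W^{1-q}\le(f_t^\sharp)^{1+q}+W^{1+q}$.

Let $Y=\max_{t\le T+1}h^s\|Q^{1/2}f_t\|_K$. Applying (3.5) with $w=Qf_t$, we obtain
$$\begin{aligned}\langle g_t,Qf_t\rangle_K&\ge\tfrac12B_t-Ch^\alpha\sqrt{V_tB_t}-Ch^\alpha\sqrt{V_t}\,Y\\&\ge\tfrac14B_t-CV_t\,(h^{2\alpha}+h^\alpha Y).\end{aligned}\tag{3.8}$$

**Step 3: the energy estimate.** By (2.1),
$$\|Q^{1/2}f_{t+1}\|_K^2=\|Q^{1/2}f_t\|_K^2-2\eta_t\langle g_t,Qf_t\rangle_K+\eta_t^2\|Q^{1/2}g_t\|_K^2.$$
By (3.1), the last term is at most $C\eta_th^2\gamma_t^2$, and $h^2\le h^{2\alpha}$. Summing, and using (3.4), (3.6) and (3.8), we get for every $t\le T$
$$\|Q^{1/2}f_{t+1}\|_K^2+\frac12\sum_{j\le t}\eta_jB_j\le CS\,(h^{2\alpha}+h^\alpha Y).$$
Since $S\le2h^{-2s}$, this implies $Y^2\le C(h^{2\alpha}+h^\alpha Y)$. Therefore
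$$Y\le Ch^\alpha,\qquad\operatorname{Av}B_t\le Ch^{2\alpha}.\tag{3.9}$$

**Step 4: the total error.** Put $\bar\zeta=\operatorname{Av}\zeta_t=\omega r$, and decompose
$$\|\bar\zeta\|_2^2=\int\bar\zeta\,Q\bar\zeta+\int\bar\zeta\,M\bar\zeta.$$
By Jensen's inequality, (3.6), (3.7) and (3.9), the first term is at most $\frac12\operatorname{Av}\iint(\Delta\zeta_t)^2\le Ch^{2\alpha}$.

For the second term, average (3.5) with $w=M\bar\zeta$ and use $\operatorname{Av}g_t=-f_{T+1}/S$. By (3.2) and (3.6),
$$\int\bar\zeta\,M\bar\zeta\le\frac{|\langle f_{T+1},M\bar\zeta\rangle_K|}S+Ch^\alpha\|\bar\zeta\|_2.$$
By (3.3), (3.4) and $S\ge h^{-2s}$, the fraction is at most $C(h^s+Y)\|\bar\zeta\|_2$. Together with (3.9), this yields
$$\|\bar\zeta\|_2^2\le Ch^{2\alpha}+Ch^\alpha\|\bar\zeta\|_2.$$
Hence $\|\bar\zeta\|_2\le Ch^\alpha$. The theorem follows, because $\omega$ is bounded below and $h\le2(\ell/m)^{1/(2\alpha+d)}$. ∎

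### 3.3 Runs in continuous time

This subsection uses only Assumption 3. Consider a run with slack $\Lambda$ and put $\tau_t=\sum_{j<t}\eta_j$. For $\tau_t\le\tau<\tau_{t+1}$, set $f(\tau)=f_t$ and $g(\tau)=g_t$. For $\tau\ge S$, set $g(\tau)=0$. Define
$$u(\tau)=-\int_0^\tau g,\qquad A=c_\phi+\Lambda.$$
The curve $u$ is $1$-Lipschitz in $\mathcal H_K$ and constant after time $S$. On $[0,S)$ it satisfies $\|f(\tau)-u(\tau)\|_K\le\Lambda$. The average $\operatorname{Av}$ is the mean over $[0,S)$.

**Lemma 4.** *For $0\le\tau\le S$ and $J>0$,*
$$\frac12\|u(\tau)\|_K^2+\int_0^\tau\mathcal E_{\mathbf D}(f)\le A\tau,\qquad\frac1S\int_0^S\|u(\tau+J)-u(\tau)\|_K\,d\tau\le\sqrt{6AJ}.\tag{3.10}$$

**Proof.** For fixed $v\in\mathcal H_K$, almost everywhere on $[0,S)$,
$$\frac d{d\tau}\,\frac12\|u-v\|_K^2\le-\langle g,f-v\rangle_K+\Lambda\le\mathcal E_{\mathbf D}(v)-\mathcal E_{\mathbf D}(f)+\Lambda.$$
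The choice $v=0$ gives the first claim.

Next fix $\tau<S$ and take $v=u(\tau)$, so that $\mathcal E_{\mathbf D}(v)\le\mathcal E_{\mathbf D}(f(\tau))+\Lambda$. Integrating from $\tau$ to $\min\{\tau+J,S\}$ gives
$$\|u(\tau+J)-u(\tau)\|_K^2\le2J\big(\mathcal E_{\mathbf D}(f(\tau))+2\Lambda\big).$$
The mean of the right side is at most $2J(A+2\Lambda)\le6AJ$. Jensen's inequality gives the second claim. ∎

### 3.4 Proof of Theorem 2

For bounded measurable $F$, convexity and a change of variables give
$$\mathcal E(MF)\le\mathbb E\int\Psi(x,F(x+Z))\,dx=\frac12\,\mathbb E\int\big[\Psi(x+Z,F(x))+\Psi(x-Z,F(x))\big]dx.$$
By Assumption 4,
$$\mathcal E(MF)\le\mathcal E(F)+Ch^\alpha(1+\|F\|_1).\tag{3.11}$$

For $F\in\mathcal H_K$ put $[F]=1+\|F\|_1+h^s\|Q^{1/2}F\|_K$. Apply Lemma 3 with $\psi=\phi$, $\nu=1$ and $w=1$, and then Lemma 2. With probability at least $1-\delta$,
$$|\mathcal E_{\mathbf D}(F)-\mathcal E(F)|\le Ch^\alpha[F]\qquad\text{whenever }\|F\|_K\le h^{-s-2}.\tag{3.12}$$
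We work on this event.

Let $\|v\|_\infty\le1$ and write $f=f(\tau)$. By (3.2) and (3.10), both $f$ and $M(f+v)$ have $\mathcal H_K$ norm at most $Ch^{-s-1}$, so (3.12) applies to them. By (3.2), we also have $[M(f+v)]\le C[f]$. Using (3.11), (3.12) and the subgradient inequality,
$$\begin{aligned}\mathcal E(f)-\mathcal E(f+v)&\le\mathcal E_{\mathbf D}(f)-\mathcal E_{\mathbf D}(M(f+v))+Ch^\alpha[f]\\&\le\langle g,Qf\rangle_K-\langle g,Mv\rangle_K+Ch^\alpha[f].\end{aligned}$$

Put $e(\tau)=\|Q^{1/2}u(\tau)\|_K^2$, so that $\dot e=-2\langle g,Qu\rangle_K$. By (3.1), $|\langle g,Q(f-u)\rangle_K|\le C\Lambda h^2\le Ch^\alpha$. Hence, almost everywhere on $[0,S)$,
$$\mathcal E(f)-\mathcal E(f+v)\le-\tfrac12\dot e-\langle g,Mv\rangle_K+Ch^\alpha[f].\tag{3.13}$$

It remains to bound $[f]$. Let $Y=\sup_\tau h^s\sqrt{e(\tau)}$, so that $[f]\le1+\|f\|_1+Y+\Lambda$. Assumption 3 and (3.12) give
$$\|f\|_1\le C(1+\mathcal E(f))\le C\big(1+\mathcal E_{\mathbf D}(f)+h^\alpha[f]\big).$$
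For small $h$ we conclude that $[f]\le C(1+\mathcal E_{\mathbf D}(f)+Y)$. By (3.10),
$$\int_0^S[f]\,d\tau\le CS(1+Y).$$

Taking $v=0$ in (3.13) now gives $e(\tau)\le Ch^\alpha S(1+Y)$. Since $S\le2h^{-2s-\alpha}$, we get $Y^2\le C(1+Y)$, and so $Y\le C$.

Finally, integrate (3.13) for general $v$, using $e(0)=0\le e(S)$. By (3.3) and (3.10),
$$\mathcal G_1\le Ch^\alpha+\sup_{\|v\|_\infty\le1}\frac{\langle u(S),Mv\rangle_K}S\le Ch^\alpha+C\,\frac{\sqrt S+h^{-2s}}S\le Ch^\alpha.\qquad∎$$

### 3.5 Proof of Theorem 4

Condition on the training sample. We use the oracle inequality for least squares over a finite class of $[0,1]$-valued functions (Steinwart and Christmann, 2008, Theorem 7.2). It gives, with probability at least $1-\delta$,
$$\|\hat p_{T^*}-p\|^2_{L^2(\rho_{\mathcal X})}\le6\min_{T\le m^{2s}}\|\hat p_T-p\|^2_{L^2(\rho_{\mathcal X})}+\frac Cm\log\frac{1+m^{2s}}\delta.$$
The last term is at most $C\ell/m$.

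Take $T=\lceil h^{-2s}/\eta\rceil$. Since $h^{-1}\le m^{1/(1+2\alpha)}$, for large $m/\ell$ we have $T\le m^{2s}$ and $h^{-2s}\le\eta T\le2h^{-2s}$. Projection onto $[0,1]$ does not increase the error, so Corollary 1(i) bounds the minimum with probability at least $1-\delta$. ∎

## 4. Consistency for General Kernels

For a general kernel and marginal distribution, Gaussian smoothing in space is not available, and we average in time instead. In this section only the hypotheses of Theorem 3 are in force, and $\|\cdot\|_1$ is the norm of $L^1(\rho_{\mathcal X})$. With the notation of Section 3.3, define the forward average
$$b_N(\tau)=\frac1N\int_0^Nu(\tau+z)\,dz,\qquad N\in\mathbb N.$$

We split $f$ into the slow part $b_N$ and the fast part $f-b_N$. The latter stays in a fixed ball of $\mathcal H_K$. The comparison function keeps the fast part and replaces the slow part by a nearly optimal correction of bounded norm. This use of convexity to pass from weak to strong information is in the spirit of Minty (1962).

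**Lemma 5.** *For every $N$, $\ \int_0^S\langle g,b_N\rangle_K\,d\tau\le0$.*

**Proof.** We have $\dot u=-g$, $u(0)=0$ and $b_N(S)=u(S)$. Also $\dot b_N(\tau)=(u(\tau+N)-u(\tau))/N$. Integrate by parts and use $2\langle a,b-a\rangle\le\|b\|^2-\|a\|^2$:
$$\begin{aligned}\int_0^S\langle g,b_N\rangle_K&=-\|u(S)\|_K^2+\frac1N\int_0^S\langle u(\tau),u(\tau+N)-u(\tau)\rangle_K\,d\tau\\&\le-\|u(S)\|_K^2+\frac1{2N}\Big(\int_S^{S+N}\|u\|_K^2-\int_0^N\|u\|_K^2\Big)\le-\frac12\|u(S)\|_K^2.\qquad∎\end{aligned}$$

**Lemma 6.** *For all $R,\varepsilon>0$ there is a finite set $\mathcal W\subset\mathcal H_K$ with the following property. For every bounded interval $I$ and every measurable curve $\xi:I\to\mathcal H_K$ with $\|\xi(\tau)\|_K\le R$, some $w\in\mathcal W$ satisfies*
$$\int_I\mathcal E(\xi+w)\,d\tau\le\int_I\mathcal E(\xi+v)\,d\tau+\varepsilon|I|\qquad\text{for all measurable }v:\mathcal X\to\mathbb R.$$

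**Proof.** Put $\Gamma_x(a)=|I|^{-1}\int_I\Phi_x(\xi(\tau)(x)+a)\,d\tau$. This function is $1$-Lipschitz in $a$, with
$$\Gamma_x(0)\le c_\phi+R,\qquad\Gamma_x(a)\ge c_0(|a|-R)-c_1.$$
It therefore attains its minimum in $[-B,B]$, where $B=R+(c_\phi+R+c_1)/c_0$.

The set $\{K_x\}$ is compact in $\mathcal H_K$. By the Arzelà–Ascoli theorem, the functions $\Phi_x$ form a totally bounded set in $C[-B-R,B+R]$. Hence there is a finite Borel partition of $\mathcal X$ such that any $x,x'$ in the same cell satisfy
$$R\|K_x-K_{x'}\|_K\le\varepsilon/6,\qquad\sup_{|a|\le B+R}|\Phi_x(a)-\Phi_{x'}(a)|\le\varepsilon/6.$$
This partition does not depend on $\xi$ or $I$. Within each cell, $|\Gamma_x-\Gamma_{x'}|\le\varepsilon/3$ on $[-B,B]$.

On each cell, minimize $\Gamma_x$ at one representative point, and round the minimizer to a fixed finite $\varepsilon/6$-net of $[-B,B]$. The resulting step function $w_0$ satisfies $\Gamma_x(w_0(x))\le\min_a\Gamma_x(a)+5\varepsilon/6$ for every $x$.

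Only finitely many step functions can arise in this way. Approximate each of them within $\varepsilon/6$ in $L^1(\rho_{\mathcal X})$ by an element of $\mathcal H_K$, and let $\mathcal W$ consist of these elements. Integrating over $x$ proves the claim. ∎

The set $\mathcal W$ will depend on $N$, so each correction must be kept fixed for a time much longer than $N$. The next lemma permits this.

**Lemma 7.** *Consider a sequence of runs, on arbitrary samples, with slack $\Lambda$, with $S\to\infty$, and with $\operatorname{Av}\mathcal E(f_t)$ bounded. For every $\varepsilon>0$ there are a subsequence and an integer $N$ such that, along the subsequence,*
$$\limsup\ \frac1S\int_0^S\|b_N-b_{N'}\|_1\,d\tau\le\varepsilon\qquad\text{for every integer }N'\ge N.$$

**Proof.** For each run, draw $\tau$ uniformly from $[0,S)$ and, independently, $x$ from $\rho_{\mathcal X}$. Put $X_k=b_1(\tau+k)(x)$ for $k\ge0$. Then
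$$b_N(\tau)(x)=\bar X_N:=\frac1N\sum_{k<N}X_k.$$
The sequence $(X_k)$ lies in the closed set $\Sigma$ of real sequences whose increments are bounded by $1$. We give $\Sigma$ the product topology.

By Assumption 3, $\mathbb E|X_0|\le\operatorname{Av}\|f_t\|_1+\Lambda+1$ is bounded along the runs. The laws of $(X_k)$ are therefore tight on $\Sigma$, and a subsequence converges weakly.

The laws of $(X_k)$ and $(X_{k+1})$ differ by at most $1/S$ in total variation, so the limit law is stationary. By Fatou's lemma, $X_0$ is integrable under it. The $L^1$ ergodic theorem then shows that $(\bar X_N)$ is Cauchy in $L^1$ of the limit law. Choose $N$ so that $\mathbb E|\bar X_N-\bar X_{N'}|\le\varepsilon$ under this law for all $N'\ge N$.

For fixed $N'$, the function $|\bar X_N-\bar X_{N'}|$ is continuous on $\Sigma$ and bounded by $N'$. Its expectations therefore converge along the subsequence, which proves the claim. ∎

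**Proof of Theorem 3.** For a run of length $S$, put
$$\Xi=\sup\big\{|\mathcal E_{\mathbf D}(F)-\mathcal E(F)|:\ \|F\|_K\le\sqrt{2AS}+\Lambda\big\}.$$
By Lemma 4, all iterates lie in this ball, and $\operatorname{Av}\mathcal E(f_t)\le A+\Xi$.

We first prove a deterministic claim: there are $S_0\ge1$ and $\Xi_0>0$ such that, for every sample and every run with slack $\Lambda$, the conditions $S\ge S_0$ and $\Xi\le\Xi_0$ imply $\mathcal G\le\epsilon$.

Suppose not. Then there is a sequence of samples and runs with $S\to\infty$, $\Xi\to0$ and $\mathcal G>\epsilon$. Put $\varepsilon=\epsilon/5$ and make the following choices, in this order.

1. Take a subsequence and $N$ from Lemma 7.
2. Take $\mathcal W$ from Lemma 6 with $R=\Lambda+N$, and put $\Omega=\max_{w\in\mathcal W}\|w\|_K$.
3. Take $J$ with $\Omega\sqrt{6A/J}\le\varepsilon$.
4. Take $N'\ge N$ with $J\sqrt{6A/N'}\le\varepsilon$.

Cut $[0,S)$ at the points $o+jJ$, $j\ge0$, where $o\in[0,J)$. This gives intervals $I$ of length at most $J$, with left endpoints $\tau_I$. We have $\|\int_0^og\|_K\le J$. For the other intervals, the mean over $o$ of $\sum_I\|\int_Ig\|_K$ equals $J^{-1}\int_0^S\|u(\tau+J)-u(\tau)\|_K\,d\tau$. By (3.10), we can therefore choose $o$ so that
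$$\sum_I\Big\|\int_Ig\Big\|_K\le J+S\sqrt{6A/J}.\tag{4.1}$$

Let $\xi=f-b_N$, so that $\|\xi\|_K\le R$. Let $w_I\in\mathcal W$ be given by Lemma 6 on $I$. For $\tau\in I$, the subgradient inequality reads
$$\mathcal E_{\mathbf D}(f)-\mathcal E_{\mathbf D}(\xi+w_I)\le\langle g,b_N\rangle_K-\langle g,w_I\rangle_K.$$
For large $S$, the functions $\xi+w_I$ lie in the ball that defines $\Xi$. Integrating, and using Lemma 5 and (4.1),
$$\int_0^S\mathcal E(f)\le\sum_I\int_I\mathcal E(\xi+w_I)+2\Xi S+\Omega J+\varepsilon S.\tag{4.2}$$

Now let $v$ be measurable. On $I$, compare $w_I$ with the fixed function $b_{N'}(\tau_I)+v$. Lemma 6 and the Lipschitz property give
$$\int_I\mathcal E(\xi+w_I)\le\int_I\Big(\mathcal E(f+v)+\varepsilon+\|b_N-b_{N'}\|_1+\|b_{N'}-b_{N'}(\tau_I)\|_K\Big)d\tau.$$
By (3.10), the last term contributes in total at most
$$J\int_0^S\|\dot b_{N'}\|_K\,d\tau\le JS\sqrt{6A/N'}\le\varepsilon S.$$
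Substitute into (4.2) and take the supremum over $v$:
$$\mathcal G\le2\Xi+\frac{\Omega J}S+3\varepsilon+\frac1S\int_0^S\|b_N-b_{N'}\|_1\,d\tau.$$
By Lemma 7, $\limsup\mathcal G\le4\varepsilon<\epsilon$. This contradiction proves the claim.

It remains to bound $\Xi$. The Rademacher bound for Lipschitz losses on an RKHS ball (Bartlett and Mendelson, 2002) gives, for each $R_0$, with probability at least $1-\delta$,
$$\sup_{\|F\|_K\le R_0}|\mathcal E_{\mathbf D}(F)-\mathcal E(F)|\le C(c_\phi+R_0)\sqrt{\log(2/\delta)/m}.$$
Put $S_1=cm/\log(2/\delta)$. We may assume $S_1\ge S_0\ge1$, since otherwise there is nothing to prove. Taking $R_0=\sqrt{2AS_1}+\Lambda$, we get $\Xi\le C\sqrt c$ for all runs with $S\le S_1$. A sufficiently small $c$ ensures $\Xi\le\Xi_0$. ∎

## 5. Conclusion and Discussion

For the losses considered here, the regularizing effect of early stopping does not depend on convergence of the optimization method. A large step can make the iterates oscillate, but the rest of the function adapts to the oscillation, and the ensemble of iterates approaches pointwise optimality. For the generalized linear losses of Example 1, with periodic Sobolev kernels and Hölder smoothness at most one, this happens at the minimax rate up to a logarithm.

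Our constants depend on the step size, and we do not claim that larger steps are faster. The averaged predictions also require evaluating every iterate at a test point.

Three questions remain open.

- **The logistic loss.** We obtain the nearly minimax rate only for runs that stay bounded. For other runs Theorem 2 gives half of the minimax exponent, and we do not know whether this loss is real.
- **Higher smoothness.** Averaging with a probability kernel limits our argument to accuracy $h^2$. This is the reason for the restriction $\alpha\le1$ in Theorem 1.
- **The hinge loss.** Theorems 2 and 3 control its shift gap, but we have not derived a consistent classifier from that control.

## Appendix A. Some technical lemmas and proofs

**Proof of Lemma 1.** We have $\|f\|_K^2=\sum_k|\hat f_k|^2/\mu_k$, where $\hat f_k$ are the Fourier coefficients. The operator $Q$ is the Fourier multiplier
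$$\lambda_k=1-e^{-2\pi^2h^2|k|^2}\asymp\min\{1,h^2|k|^2\}.$$
For $j=1,2$,
$$\|Q^{j/2}K_x\|_K^2=\sum_k\mu_k\lambda_k^j\le Ch^{2j}\sum_k\mu_k|k|^{2j}.$$
The last series converges because $2s>d+4$. This proves (3.1).

Since $s\ge1$, we also have
$$\sup_k\frac{(1-\lambda_k)^2}{\mu_k}\le Ch^{-2s},\qquad\sup_{k\ne0}\frac{(1-\lambda_k)^2}{\mu_k\lambda_k}\le Ch^{-2s}.$$
The first bound gives (3.2). For (3.3), the term $k=0$ of the inner product is at most $\mu_0^{-1/2}\|f\|_K\|v\|_2$. The remaining terms are handled by the Cauchy–Schwarz inequality and the second bound. ∎

**Proof of Lemma 2.** On the unit cube, the $H^s$ norm is equivalent to $\|F\|_{L^1}+\|\nabla^sF\|_{L^2}$. After rescaling, this becomes
$$\|w\|_U\le C\Big(h^{-d}\int_U|w|+|w|_U\Big),\qquad|w|_U:=h^{s-d/2}\|\nabla^sw\|_{L^2(U)}.\tag{A.1}$$
Note that $\sum_Uh^d|w|_U^2=h^{2s}\|\nabla^sw\|_2^2$.

Write $f=Mf+Qf$. By (A.1), Jensen's inequality and $b\le2$,
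$$\Big(\sum_Uh^d\|Qf\|_U^b\Big)^{1/b}\le C\big(\|Qf\|_b+h^s\|Qf\|_K\big)\le C\big(\|f\|_b+h^s\|Q^{1/2}f\|_K\big).$$

Let $G_h$ be the density of $Z$ on $\mathbb R^d$. For multi-indices $|\beta|\le s$ and $|z'|\le h\sqrt d$, we have $h^{|\beta|}|\partial^\beta G_h(z+z')|\le CG_{2h}(z)$. Hence $\|Mf\|_U\le C(G_{2h}*|f|)(x)$ for every $x\in U$. The right side has $L^b$ norm at most $C\|f\|_b$. Adding the two estimates proves the lemma. ∎

**Proof of Lemma 3.** We use three standard results.

(a) The unit ball of $H^s([0,1]^d)$ has a $z$-net in the supremum norm of log-cardinality at most $Cz^{-d/s}$ (Birman and Solomjak, 1967).

(b) Let a class have envelope $\bar F$ and $L^2(P)$ bracketing numbers $N_{[\,]}$. Then (van der Vaart and Wellner, 1996, Theorem 2.14.2)
$$\mathbb E\sup_F|(P_m-P)F|\le\frac{C\|\bar F\|_{L^2(P)}}{\sqrt m}\int_0^1\sqrt{1+\log N_{[\,]}\big(z\|\bar F\|_{L^2(P)}\big)}\,dz.$$

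(c) Suppose $|F|\le b$ and $PF^2\le v$ throughout a separable class. With probability at least $1-e^{-z}$, the supremum in (b) is at most twice its expectation plus $C(\sqrt{vz/m}+bz/m)$ (Bousquet, 2002).

Fix a cube $U$ and $R=2^j$ with $0\le j\le m$. Consider the functions
$$\mathbf 1_U(x)\,R^{-\nu}\psi(y,f(x))\,w(x),\qquad\|f\|_U\le R,\quad\|w\|_U\le1.$$
They have envelope $C\mathbf 1_U$. By (a), approximate $f/R$ within $z^{1/\nu}$ and $w$ within $z$. This covers the class by $\exp(Cz^{-d/(s\nu)})$ brackets of width $Cz\mathbf 1_U$. Since $d/(s\nu)<2$, the integral in (b) is bounded, and the expected supremum is at most $C\sqrt{h^d/m}$.

Apply (c) with $z=2\ell$, and take a union bound over the at most $m(m+1)$ pairs $(U,j)$. The failure probability is at most $m(m+1)e^{-2\ell}\le\delta$. By (2.6), $\ell/m\le h^{2\alpha+d}$, so every supremum is at most $Ch^{d+\alpha}$.

If $\|f\|_K\le h^{-s-2}$, then (A.1) gives $\|f\|_U\le Cm^{s+2}\le2^m$ for large $m$. Choose the smallest admissible $R$ and use homogeneity in $w$. This gives
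$$\big|(P_m-P)[\mathbf 1_U\,\psi(y,f)\,w]\big|\le Ch^{d+\alpha}(1+\|f\|_U)^\nu\|w\|_U.$$
Insert (A.1), sum over $U$, and apply the Cauchy–Schwarz inequality to the terms containing $|w|_U$. ∎

**Proof of Proposition 1.** Let $\bar y$ be the sample mean. The iteration map is $F(a)=a-\eta(\sigma(a)-\bar y)$, where $\sigma$ is the logistic link.

First take $\bar y=2/3$ and $a=\eta/6+z$ with $|z|\le1$. As $\eta\to\infty$, uniformly in $z$,
$$F(a)=-\eta/6+z+o(1),\qquad F^2(a)=\eta/2+z+o(1),$$
and
$$F^3(a)-a=\eta\big[\sigma(-a)-\sigma(F(a))+\sigma(-F^2(a))\big]=\eta e^{-\eta/6}\big(e^{-z}-e^z+o(1)\big).$$
So $F^3$ moves the points of $I=[\eta/6-1,\eta/6+1]$ by $o(1)$, and it moves them toward the center when $|z|\ge1/2$.

For large $\eta$, it follows that $F^3(I)$ lies in the interior of $I$. Moreover, $F(I)$ and $F^2(I)$ lie within distance $3/2$ of $-\eta/6$ and $\eta/2$, respectively. Fix such an $\eta$. By continuity, these properties persist, with distance $2$, for all $\bar y$ in a neighborhood of $2/3$. In a small enough neighborhood we also have $f_2=\eta(\bar y-1/2)\in I$. The law of large numbers completes the proof. ∎
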